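# Sharp Worst-case Degree Bounds for Polynomial-filtered ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how large the filter degree must be in PFAM, the polynomial-filtered alternating direction method of multipliers proposed by Li, Liu, Wen and Yuan for semidefinite programming. We work under their angle, boundedness and gap assumptions, with suppressed interval $[-2,0]$ and gap $l$. For every sufficiently large Chebyshev degree, we construct a problem with five constraints and a unique, strictly complementary solution on which PFAM has a non-convergent orbit. Together with a matching upper bound, this determines which nondecreasing floors $\underline d_k$ on the degree guarantee an $O(1/\sqrt k)$ residual uniformly over problems. They are exactly those with $\underline d_k\ge \log k/(2\operatorname{arccosh}(1+l))-O(1)$. The obstruction is the value of the filter at zero. For a fixed, sufficiently strong filter $\rho$ and no guard vectors, the worst-case best residual in $K$ iterations has order $K^{-1/2}+|\rho(0)/\rho(l)|$. Hence a root at zero makes a constant degree sufficient. A Nyström extraction has the same effect and also allows guard vectors.

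## 1. Introduction

The alternating direction method of multipliers (ADMM) for a semidefinite program (SDP) projects a matrix onto the positive semidefinite cone at every iteration. When few eigenvalues are positive, it is attractive to track their eigenspace instead of recomputing it. Li, Liu, Wen and Yuan [11] do so with one warm-started Chebyshev filter per iteration. Their method, PFAM, has an $O(1/\sqrt k)$ residual if the degree satisfies $d_k=\Omega(\log k/\min\{l,1\})$, where $l$ is a relative eigenvalue gap. For their proximal gradient method, they show that the warm start permits a constant degree when the exact method converges linearly. Their analysis leaves open whether the logarithm is needed for PFAM.

The proof in [11] makes the projection errors summable, as in the classical theory [5, 6]. Rontsis, Goulart and Nakatsukasa [13] also require summable errors when they combine ADMM with a warm-started block eigensolver. Relative-error variants of Douglas–Rachford splitting [7, 17] avoid summability by testing an error criterion and adjusting the update. A fixed number of warm-started inner steps is known to suffice for certain nested primal-dual methods [2], and fixed-depth filters with subspace tracking have recently been used in GPU solvers [16]. We are not aware of a lower bound on the degree needed by PFAM.

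### 1.1. Our Contribution

All results concern runs satisfying Assumption 1 below, which is the assumption of [11] with the suppressed interval $[-2,0]$.

1. We show that a fixed filter can fail forever (Theorem 3.5). For $l\le1/2$ and every large Chebyshev degree $d$, there is a $7\times7$ SDP on which a run of PFAM keeps a residual of at least $l/(150\,T_d(1+l))$. The SDP is primal and dual strictly feasible and has a unique, strictly complementary solution. If $l$ and the matrix size may depend on the filter, every polynomial of degree at least three with $\rho(0)\ne0$ fails in this way.

2. We find the optimal degree condition up to an additive constant (Corollary 3.7). Let $\underline d_k$ be nondecreasing. The condition $d_k\ge\underline d_k$ guarantees an $O(1/\sqrt k)$ residual, uniformly over problems and runs, if and only if
$$\underline d_k\ge\frac{\log k}{2\operatorname{arccosh}(1+l)}-O(1).$$

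3. We identify the cause and remove it. For strong fixed filters without guard vectors, the worst-case best residual has order $K^{-1/2}+|\rho(0)/\rho(l)|$ (Corollary 3.10). The filter $t\,T_d(1+t)$ with a sufficiently large constant $d$ gives convergence and an $O(1/\sqrt K)$ best residual, without strict complementarity or an error bound. Nyström extraction gives the same conclusions with the original filter and any number of guard vectors (Theorem 4.1).

The lower bounds are worst-case statements. As in the lower bound for exact ADMM in [3], the hard problem depends on the horizon, here through the degree. We do not prove that one SDP defeats all degrees, that a particular increasing schedule fails, or that our orbit attracts nearby runs.

Solodov and Svaiter [15] showed that a constant relative error can make the proximal point method diverge. Their errors are chosen freely, whereas ours must be produced by the filter. Designing a problem around a rotating orbit is an idea used for the heavy-ball method in [8]. Our constant-degree proofs use the $\varepsilon$-subgradient viewpoint of [14, 17]. The accuracy of Nyström extraction for positive semidefinite matrices is studied in [12]. We use it for indefinite matrices, because of the sign of its remainder.

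### 1.2. Organization

Section 2 recalls PFAM and states the assumption. Section 3 proves the lower and upper bounds. Section 4 treats guard vectors and Nyström extraction, and Section 5 concludes.

### 1.3. Notation

The space $\mathcal S^n$ of symmetric matrices has the trace inner product. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\oplus$ for a block diagonal sum. The projection of $Z$ onto the positive semidefinite cone is $Z_+$, and $Z_-=Z-Z_+\preceq0$. The Chebyshev polynomial of the first kind of degree $d$ is $T_d$.

## 2. Polynomial Filtered ADMM

### 2.1. Chebyshev-filtered Subspace Iteration

A filtered subspace step replaces $U$ by $\operatorname{orth}(\rho(Z)U)$. If the product loses rank, the basis may be completed arbitrarily. We consider matrices with spectrum in $[-2,0]\cup[l,\infty)$. Write $\rho(t)=\rho(0)+t\tilde\rho(t)$. For a filter with $\underline\rho:=\min_{t\ge l}|\rho(t)|>0$, define
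$$\eta(\rho)=\frac{\max_{[-2,0]}|\rho|}{\underline\rho},\qquad \eta_0(\rho)=\frac{|\rho(0)|}{\underline\rho},\qquad \eta_1(\rho)=\frac{\max_{[-2,0]}|\tilde\rho|}{\underline\rho}.$$
All upper bounds below assume $\underline\rho>0$. The Chebyshev filter $\rho(t)=T_d(1+t)$ has
$$\eta=\eta_0=\frac1{\cosh(\omega d)},\qquad \eta_1\le d^2\eta,\qquad\text{where }\ \omega:=\operatorname{arccosh}(1+l).\tag{2.1}$$
The bound on $\eta_1$ follows from $|T_d'|\le d^2$ on $[-1,1]$. Note that $\omega\sim\sqrt{2l}$ as $l\to0$.

### 2.2. The PFAM Method

Consider the SDP
$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad\mathcal AX=b,\quad X\succeq0,$$
with $\mathcal A$ surjective. We absorb the step size into $C$. Let $\mathcal P$ be the projection onto $\{X:\mathcal AX=b\}$, and let $\mathcal R=\operatorname{Range}(\mathcal A^*)$. ADMM is equivalent to iterating the Douglas–Rachford operator
$$T_{\rm DRS}(Z)=\mathcal P(2Z_+-Z-C)-Z_++Z.$$
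This operator is firmly nonexpansive [6]:
$$\|T_{\rm DRS}Z-T_{\rm DRS}Z'\|^2+\|(I-T_{\rm DRS})Z-(I-T_{\rm DRS})Z'\|^2\le\|Z-Z'\|^2.\tag{2.2}$$
We denote its set of fixed points by $\mathcal Z$.

Let $U^k\in\mathbb R^{n\times p}$ have orthonormal columns, and put $S_k=U^k(U^k)^T$. PFAM is the iteration
$$X^k=(S_kZ^kS_k)_+,\tag{2.3}$$
$$Z^{k+1}=\mathcal P(2X^k-Z^k-C)-X^k+Z^k,\tag{2.4}$$
$$U^{k+1}=\operatorname{orth}\big(\rho_{k+1}(Z^{k+1})U^k\big).\tag{2.5}$$
Repeated application of a filter is included in $\rho_k$. Let the $r_k$ columns of $V^k$ be orthonormal eigenvectors for all positive eigenvalues of $Z^k$.

**Assumption 1.** Fix $l>0$, $M\ge6l$ and $\gamma\in(0,1)$. A run of length $K\le\infty$ is called *admissible* if the following hold for $0\le k\le K$.

(i) $\|(I-S_{k-1})V^k\|_2\le\gamma$ when $k\ge1$.

(ii) $\|Z^k\|\le M$, and some point of $\mathcal Z$ has norm at most $M$.

(iii) The spectrum of $Z^k$ lies in $[-2,0]\cup[l,\infty)$.

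This is [11, Assumption 4] for the interval $[-2,0]$, with the fixed point used in their proof made explicit. Any fixed interval $[a,0]$ reduces to this one by scaling. We say that a run has *no guard vectors* if $p=r_k$ for all $k$. In that case, the norm in (i) is the sine of the largest principal angle.

## 3. Convergence Analysis

### 3.1. Preliminary

Put $\chi=M/l$ and $\Gamma=(1-\gamma^2)^{-1/2}$. Along a run, define $N^k=Z^k-X^k$ and
$$R_k=\|T_{\rm DRS}Z^k-Z^k\|,\qquad\Delta_k=\|Z^{k+1}-Z^k\|,\qquad\varepsilon_k=\|X^k-Z^k_+\|,$$
$$\delta_k=\|(I-S_k)V^k\|,\qquad u_{k+1}=\delta_k+\Delta_k/l.$$
Thus $R_k$ is the residual bounded in [11]. In an admissible run, $\delta_k\le\sqrt{r_k}\le\chi$, and hence $u_k\le3\chi$ for $1\le k\le K$.

The first lemma describes the update (2.4) for an arbitrary approximate projection.

**Lemma 3.1.** *Let $Z=X+N$ and $Z'=\mathcal P(2X-Z-C)-X+Z$. Then $Z'$ is the unique matrix with*
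$$\mathcal A(Z'-N)=b,\qquad Z'-X+C\in\mathcal R.\tag{3.1}$$
*Moreover, $\|Z'-T_{\rm DRS}Z\|=\|X-Z_+\|$. If $X\succeq0$ and $Z^*\in\mathcal Z$, then*
$$\|Z'-Z^*\|^2\le\|Z-Z^*\|^2-\|Z'-Z\|^2+2\langle Z^*_+-X,N\rangle.\tag{3.2}$$

*Proof.* The update reads $Z'-N=\mathcal P(X-N-C)$, and (3.1) is the optimality condition of this projection. As a function of $X$, the update is affine, and its linear part is the reflection across $\ker\mathcal A$. This gives the second claim.

Subtracting (3.1) at $Z^*$ from (3.1) at $Z$, we obtain
$$\langle Z'-Z+X-Z^*_+,\ Z'-Z+N-Z^*_-\rangle=0.$$
Expanding gives
$$\|Z'-Z^*\|^2=\|Z-Z^*\|^2-\|Z'-Z\|^2-2\langle X-Z^*_+,N-Z^*_-\rangle.$$
Now (3.2) follows from $\langle X-Z^*_+,Z^*_-\rangle\le0$. ∎

By (3.1), $Z^*\in\mathcal Z$ if and only if $Z^*_+$ and the dual slack $-Z^*_-$ satisfy the KKT conditions. The next lemma combines the standard estimate for subspace iteration with the Davis–Kahan argument [4].

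**Lemma 3.2.** *Consider an admissible run obeying (2.5), and let $1\le k\le K$. Write $Z=Z^k$, $V=V^k$ and $\Lambda=V^TZV$. There is a matrix $F$ with $V^TF=0$ and $\|F\|\le\Gamma u_k$ such that*
$$\operatorname{Range}(V+H)\subseteq\operatorname{Range}(U^k),\qquad H:=\rho_k(Z)F\rho_k(\Lambda)^{-1}.\tag{3.3}$$
*Furthermore,*
$$\delta_k\le\|H\|\le\Gamma\eta(\rho_k)u_k,\qquad\|(S_kZS_k)_+-Z_+\|\le2M\delta_k.\tag{3.4}$$

*Proof.* If $Z^{k-1}x=\mu x$ with $\mu\le0$, and $Zv=\lambda v$ with $\lambda\ge l$, then $(\lambda-\mu)x^Tv=x^T(Z-Z^{k-1})v$. Hence the component of $V$ orthogonal to $V^{k-1}$ has norm at most $\Delta_{k-1}/l$. It follows that $\|(I-S_{k-1})V\|\le u_k$.

Let $J=V^TS_{k-1}V\succeq(1-\gamma^2)I$, and define $F$ by $V+F=S_{k-1}VJ^{-1}$. Then $V^TF=0$ and
$$\|F\|^2=\operatorname{tr}(J^{-1}-I)\le\Gamma^2\operatorname{tr}(I-J)\le\Gamma^2u_k^2.$$
Applying $\rho_k(Z)$ to $V+F$ gives (3.3). Since $(I-S_k)V=-(I-S_k)H$, the first part of (3.4) follows.

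Write $S=S_k$. The matrix $(SZS)_+$ is the nearest point to $Z$ in $\{Y\succeq0:Y=SYS\}$. For every $Y\succeq0$,
$$\|Z-Y\|^2-\|Z_-\|^2=\|Y-Z_+\|^2-2\langle Z_-,Y\rangle\ge\|Y-Z_+\|^2.$$
Comparison with $Y=SZ_+S$ therefore gives
$$\|(SZS)_+-Z_+\|^2\le\|Z_+-SZ_+S\|^2-2\langle Z_-,SZ_+S\rangle.$$
The first term is at most $2\|(I-S)Z_+\|^2\le2M^2\delta_k^2$. The second is at most $2M^2\|(I-VV^T)SV\|^2\le2M^2\delta_k^2$. ∎

### 3.2. Lower Bound for PFAM

The idea is to let the positive eigenspace rotate by an angle $\phi$ per iteration. The filtered subspace lags behind it, so $N^k$ has a positive eigenvalue of order $|\phi\,\rho(0)/\rho(l)|$. The last term of (3.2) can then offset the decrease, which has order $\phi^2$. We make this balance exact.

For the next two lemmas, take $l=1$ and suppose that
$$\sigma:=\frac{\rho(0)}{\rho(1)}\ne0,\qquad\kappa:=\frac{3\rho(1)}{\rho(3)}\in\Big(0,\frac15\Big].$$
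We use two parameters $(s,\tau)\in\mathcal D=[\frac15,\frac12]\times[\frac1{300},\frac1{10}]$. Throughout this subsection, $|\sigma|$ is sufficiently small, and all $O(\cdot)$ constants are absolute.

Let $Q$ be the counterclockwise rotation of $\mathbb R^3$ about the third axis by $\phi=\tau\sigma$. With $c=\sqrt{1-s^2}$, define
$$v=(s,0,c)^T,\qquad e=(0,1,0)^T,\qquad f=(c,0,-s)^T,$$
$$v_1=\frac{e+f}{\sqrt2},\qquad v_2=\frac{e-f}{\sqrt2},\qquad Z=3v_1v_1^T+v_2v_2^T.$$
The matrix $Z$ has eigenvalues $3,1,0$ and null vector $v$.

**Lemma 3.3.** *There is a vector $w=v+O(\sigma^2)$, continuous on $\mathcal D$, such that $\rho(Z)Q^{-1}$ maps the plane $w^\perp$ onto itself. If $S$ is the orthogonal projector onto this plane, then*
$$N:=Z-SZS=vg^T+gv^T+O(\sigma^3),\qquad g=\frac{\phi\sigma s}2\big[(1-\kappa)f-(1+\kappa)e\big].\tag{3.5}$$

*Proof.* We have $\rho(0)\rho(Z)^{-1}=vv^T+D$, where $D=\sigma(v_2v_2^T+\frac\kappa3v_1v_1^T)$. On the unit ball of $v^\perp$, consider the map
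$$x\mapsto\frac{DQ^{-1}(v+x)}{v^TQ^{-1}(v+x)}.$$
Its denominator is $1+O(\sigma)$, and its values and Lipschitz constant are $O(\sigma)$. It therefore has a unique fixed point $x$, which depends continuously on $(s,\tau)$. For $w=v+x$, the fixed point equation says that $\rho(Z)w$ is parallel to $Q^{-1}w$. Taking orthogonal complements proves the invariance of $w^\perp$.

Since $Dv=0$ and $Q^{-1}v=v-\phi se+O(\sigma^2)$, we get $x=O(\sigma^2)$, and then $x=-\phi sDe+O(\sigma^3)$. Thus $Zw=Zx=g+O(\sigma^3)$ and $w^TZw=O(\sigma^4)$. Substituting $S=I-ww^T/\|w\|^2$ gives (3.5). ∎

For $A\in\mathcal S^3$, define
$$\pi_1A=\sqrt2\,(A_{13}+iA_{23}),\qquad\pi_2A=\frac{A_{11}-A_{22}+2iA_{12}}{\sqrt2},$$
$$A^\circ=\operatorname{Diag}\Big(\frac{A_{11}+A_{22}}2,\frac{A_{11}+A_{22}}2,A_{33}\Big).$$
The map $A\mapsto(A^\circ,\pi_1A,\pi_2A)$ is a real-linear isometry. The conjugation $A\mapsto QAQ^T$ fixes $A^\circ$ and multiplies $\pi_jA$ by $\zeta_j=\exp(ij\phi)$. For $j=1,2$, put $z_j=\pi_jZ$, $n_j=\pi_jN$ and
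$$\mu_j=(\zeta_jz_j-n_j)\Big(\bar z_j+\frac{\bar n_j}{\bar\zeta_j-1}\Big).\tag{3.6}$$
The required balance is that both $\mu_j$ are real and positive.

**Lemma 3.4.** *There is $(s,\tau)\in\mathcal D$ at which $\mu_1$ and $\mu_2$ are real and positive. Moreover, $\mu_j\le2+O(\sigma)$ and $|z_2|^2\ge13/8$.*

*Proof.* The definition of $Z$ gives
$$z_1=-\sqrt2\,s(2c+i),\qquad z_2=\sqrt2\,(-s^2+ic).$$
Hence $|z_1|^2=2s^2(5-4s^2)\in[\frac13,2]$ and $|z_2|^2=2(1-s^2+s^4)\in[\frac{13}8,2]$. By (3.5), up to $O(\sigma^3)$,
$$n_1=\frac{\phi\sigma s}{\sqrt2}\big[(1-\kappa)(1-2s^2)-i(1+\kappa)c\big],\qquad n_2=\frac{\phi\sigma s^2}{\sqrt2}\big[(1-\kappa)c-i(1+\kappa)\big].$$
Multiplying out, we find $\operatorname{Re}(z_j\bar n_j)=-j^2\phi\sigma|z_j|^2\tau_j(s)+O(\sigma^3)$, where
$$\tau_1(s)=\frac{c\,[1-3\kappa-4(1-\kappa)s^2]}{2(5-4s^2)},\qquad\tau_2(s)=\frac{cs^2[1+\kappa+(1-\kappa)s^2]}{8(1-s^2+s^4)}.$$
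Since $n_j=O(\sigma^2)$ and $(\bar\zeta_j-1)^{-1}=i/(j\phi)+O(1)$,
$$\mu_j=(1+ij\phi)|z_j|^2+\frac{iz_j\bar n_j}{j\phi}+O(\sigma^2).$$
Consequently, $\operatorname{Re}\mu_j=|z_j|^2+O(\sigma)>0$, and
$$\Psi_j(s,\tau):=\frac{\operatorname{Im}\mu_j}{j\sigma|z_j|^2}=\tau-\tau_j(s)+O(\sigma).$$

For all $\kappa\in[0,\frac15]$ and $s\in[\frac15,\frac12]$, we have
$$0.004<\tau_2(s)<0.06,\qquad\tau_2(\tfrac15)<0.007,\qquad\tau_1(\tfrac15)>0.027,\qquad\tau_1(\tfrac12)\le0.$$
Thus $\Psi_2$ is negative on the side $\tau=\frac1{300}$ and positive on the side $\tau=\frac1{10}$. Likewise, $\Psi_1-\Psi_2$ is negative on the side $s=\frac15$ and positive on the side $s=\frac12$. By the Poincaré–Miranda theorem [10], two continuous functions with these signs on the two pairs of opposite sides of a rectangle have a common zero. ∎

We now build an SDP around this rotating matrix.

**Theorem 3.5.** *For every $\gamma\in(0,1)$ there is $\sigma_*>0$ with the following property. Let $l>0$, and let the polynomial $\rho$ satisfy*
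$$0<|\rho(0)|\le\sigma_*|\rho(l)|,\qquad\rho(3l)/\rho(l)\ge15.\tag{3.7}$$
*Then there is an SDP of size $n=3+4\lceil4l^2\rceil$ with five constraints such that:*

*(a) The SDP and its dual are strictly feasible. The primal-dual solution is unique and strictly complementary, and the primal solution $X^*$ has rank two.*

*(b) PFAM with $\rho_k\equiv\rho$ has an infinite run with $p=r_k=2$, admissible for every $M\ge6l$, along which*
$$R_k\ge\frac l{150}\Big|\frac{\rho(0)}{\rho(l)}\Big|\quad\text{and}\quad\|X^k-X^*\|\ge l\qquad\text{for all }k.$$

*Proof.* Divide $Z^k$, $b$ and $C$ by $l$, and replace $\rho(t)$ by $\rho(lt)$. We are then in the setting of Lemmas 3.3 and 3.4, and the nonpositive eigenvalues must lie in $[-2/l,0]$. Choose $(s,\tau)$ by Lemma 3.4. Put $X=SZS$, $y_j=\sqrt{\mu_j}$, $m=\lceil4l^2\rceil$ and $\Omega=2m^{-1/2}I_{4m}$.

*The orbit.* Define $\Phi_j:\mathbb C^2\to\mathcal S^n$ by
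$$\Phi_j(\xi,\xi')=A\oplus\big(m^{-1/2}I_m\otimes(Y_1\oplus Y_2)\big),\qquad Y_j=\frac1{\sqrt2}\begin{pmatrix}\operatorname{Re}\xi'&\operatorname{Im}\xi'\\ \operatorname{Im}\xi'&-\operatorname{Re}\xi'\end{pmatrix},$$
where $Y_{3-j}=0$, $A^\circ=0$, $\pi_jA=\xi$ and $\pi_{3-j}A=0$. These maps are real-linear isometries. Their ranges are orthogonal to each other and to all matrices $A^\circ\oplus\alpha I_{4m}$. Set
$$X^k=(X^\circ\oplus0)+\sum_{j}\Phi_j\big(\zeta_j^k(z_j-n_j,\,0)\big),$$
$$N^k=(N^\circ\oplus-\Omega)+\sum_j\Phi_j\big(\zeta_j^k(n_j,\,y_j)\big),$$
and $Z^k=X^k+N^k$. Let $U^k$ span the plane $Q^kw^\perp$ in the first three coordinates.

The leading block of $Z^k$ is $Q^kZQ^{-k}\succeq0$, so (2.3) holds. Lemma 3.3 gives (2.5). The trailing block has eigenvalues
$$m^{-1/2}(-2\pm y_j/\sqrt2)\in[-4/\sqrt m,0)\subseteq[-2/l,0).$$

*The data.* Define
$$\mathbf p_j=\big(\zeta_jz_j-n_j,\ (\zeta_j-1)y_j\big),\qquad\mathbf q_j=\big((\zeta_j-1)z_j+n_j,\ \zeta_jy_j\big).$$
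Then
$$Z^{k+1}-N^k=(X^\circ\oplus0)+\sum_j\Phi_j(\zeta_j^k\mathbf p_j),$$
$$Z^{k+1}-X^k=(N^\circ\oplus-\Omega)+\sum_j\Phi_j(\zeta_j^k\mathbf q_j).$$
By (3.6), the Hermitian product of $\mathbf p_j$ and $\mathbf q_j$ is $(\bar\zeta_j-1)(\mu_j-y_j^2)=0$. Choose five constraint matrices spanning
$$\mathcal R=\mathbb R(I_3\oplus0)+\Phi_1(\mathbb C\mathbf q_1)+\Phi_2(\mathbb C\mathbf q_2),$$
and set $b=\mathcal A(X^\circ\oplus0)$ and $C=(-N^\circ)\oplus\Omega$. Then $\Phi_j(\mathbb C\mathbf p_j)\subseteq\ker\mathcal A$, so (3.1) holds at every step. Hence (2.4) holds, and the orbit is a run of PFAM.

*The solution.* Write $N^\circ=\operatorname{Diag}(\nu,\nu,\nu')$. By (3.5),
$$\nu-\nu'=\tfrac32\tau\sigma^2s^2c(1-\kappa)+O(\sigma^3)>0.$$
Put
$$X^*=\tfrac12(\operatorname{tr}X)\operatorname{Diag}(1,1,0)\oplus0,\qquad N^*=\operatorname{Diag}(0,0,\nu'-\nu)\oplus(-\Omega).$$
Then $X^*-(X^\circ\oplus0)\perp\mathcal R$ and $N^*+C=-\nu(I_3\oplus0)\in\mathcal R$. Thus $(X^*,-N^*)$ is a strictly complementary KKT pair, and $Z^*=X^*+N^*\in\mathcal Z$.

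The first entry of $\mathbf q_j$ is nonzero because $\mu_j\ne0$. By complementarity, any primal solution differs from $X^*$ by a matrix in $\mathcal R^\perp$ supported on the leading $2\times2$ block. Its trace and its $\pi_2$ component vanish, so it is zero. Any optimal dual slack differs from $-N^*$ by an element of $\mathcal R$ whose first two rows vanish. Such an element has $\pi_1=\pi_2=0$ on its leading block. It is therefore a multiple of $I_3\oplus0$, and hence zero.

Since $X^\circ=\operatorname{Diag}(1+c^2,1+c^2,2s^2)+O(\sigma^2)$, the matrix $X^\circ\oplus I$ is strictly feasible. The matrix $C+(I_3\oplus0)$ is a positive definite dual slack. This proves (a).

*The estimates.* The angle in Assumption 1(i) is the angle between $Qv$ and $w$, which is $O(\sigma)$. Also,
$$\|Z^k\|^2=26+\mu_1+\mu_2<36,\qquad\|Z^*\|^2=24+O(\sigma^2)<36.$$
Hence the run is admissible. Since $\varepsilon_k=\|N\|=O(\sigma^2)$, Lemma 3.1 gives
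$$R_k\ge\Delta_k-\varepsilon_k\ge|\zeta_2-1|\,|z_2|-O(\sigma^2)\ge\frac{|\sigma|}{150}.$$
Finally, $\|X^k-X^*\|\ge|z_2-n_2|\ge1$. Scaling back proves (b). ∎

For fixed $l$, condition (3.7) holds for $T_d(1+t)$ once $d\ge d_0(l,\gamma)$. For a fixed polynomial of degree at least three with $\rho(0)\ne0$, it holds for all large $l$, because $\rho(3l)/\rho(l)\to3^{\deg\rho}\ge27$. The failure is not caused by an underestimated rank, since $p$ equals both $r_k$ and $\operatorname{rank}X^*$. It also occurs under strict complementarity, where exact ADMM converges locally linearly [9].

### 3.3. Warm-start Analysis for PFAM

The following theorem shows that the residual in Theorem 3.5 has the largest possible order for Chebyshev filters. Guard vectors are allowed.

**Theorem 3.6.** *There is $c_0=c_0(l,M,\gamma)$ such that every admissible run of PFAM of finite length $K\ge1$ satisfies*
$$R_K\le c_0\big(K^{-1/2}+\bar\eta\big),\qquad\bar\eta:=\max_{K/2\le k\le K}\eta(\rho_k).$$

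*Proof.* The constants $c_i$ below depend only on $(l,M,\gamma)$. Fix $Z^*\in\mathcal Z$ with $\|Z^*\|\le M$. Since $R_K\le2M$ by (2.2), we may assume $\bar\eta\le1/(6\chi\Gamma)$. Let $L=\lceil\min\{K/2,\bar\eta^{-2}\}\rceil$. All sums in this proof run over $K-L<k\le K$. Put $\Sigma=\sum R_k^2$.

Lemmas 3.1 and 3.2 give $\Delta_k\le R_k+\varepsilon_k$ and $\varepsilon_k\le2M\Gamma\bar\eta u_k$. Hence
$$u_{k+1}\le(1+2\chi)\Gamma\bar\eta u_k+R_k/l\le u_k/2+R_k/l.$$
Squaring and summing yields $\sum u_k^2\le18\chi^2+4\Sigma/l^2$, so
$$\sum\varepsilon_k^2\le c_1\bar\eta^2(1+\Sigma).\tag{3.8}$$
By (2.2) and $\varepsilon_k\le2M$,
$$\|Z^{k+1}-Z^*\|^2\le\big(\|T_{\rm DRS}Z^k-Z^*\|+\varepsilon_k\big)^2\le\|Z^k-Z^*\|^2-R_k^2+6M\varepsilon_k.$$
Sum this inequality, and use Cauchy–Schwarz, (3.8) and $L\bar\eta^2\le2$. We obtain $\Sigma\le4M^2+6M\sqrt{2c_1(1+\Sigma)}$, and therefore $\Sigma\le c_2$.

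We pass to the last iterate as in [5, 11]. Let $W^k=T_{\rm DRS}Z^k-Z^k$ and $D=W^{k+1}-W^k$. Write $Z^{k+1}-Z^k=W^k+E$, where $\|E\|=\varepsilon_k$. Inequality (2.2) reads $\|D\|^2\le-\langle D,W^k+E\rangle$, so
$$R_{k+1}^2-R_k^2=\|D\|^2+2\langle D,W^k\rangle\le-\|D\|^2-2\langle D,E\rangle\le\varepsilon_k^2.$$
Consequently, $R_K^2\le\Sigma/L+\sum\varepsilon_k^2\le c_3(1/K+\bar\eta^2)$. ∎

The degree hypothesis of [11] is a floor on $d_k$. We can now determine which floors give a uniform rate.

**Corollary 3.7.** *Fix $l,M,\gamma$ as in Assumption 1, and let $(\underline d_k)$ be a nondecreasing sequence of positive integers. Consider all SDPs and all admissible PFAM runs of finite length $K$ with $\rho_k(t)=T_{d_k}(1+t)$ and $d_k\ge\underline d_k$. The following are equivalent.*

*(a) $\sqrt K\,R_K$ is bounded over all these runs and all $K$.*

*(b) $\sqrt K\min_{1\le k\le K}R_k$ is bounded over all these runs and all $K$.*

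*(c) $\underline d_k\ge\dfrac{\log k}{2\omega}-O(1)$.*

*Proof.* Under (c), formula (2.1) gives $\eta(\rho_k)=O(k^{-1/2})$, and Theorem 3.6 gives (a). Clearly (a) implies (b).

Suppose that (b) holds with bound $c_4$. Given $K$, apply Theorem 3.5 with the constant degree $d=\max\{\underline d_K,d_0\}$. The first $K$ iterations respect the floor, so
$$\frac l{150\cosh(\omega d)}\le\frac{c_4}{\sqrt K}.$$
Thus $\omega(\underline d_K+d_0)\ge\frac12\log K-\log(150c_4/l)$, which is (c). ∎

The replacement of $\min\{l,1\}$ by $\omega$ is only the classical growth rate of $T_d$. The new points are the lower bound and the factor $\frac12$. The proof in [11] makes the filter ratio $O(k^{-s})$ with $s>1$, whereas the exact requirement is $O(k^{-1/2})$.

### 3.4. Convergence Analysis for Constant Degree

By (3.2), an approximate projection does little harm if $N^k$ is nearly negative semidefinite and nearly orthogonal to $X^k$. We first make this precise. Set
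$$\theta=\frac1{40\chi^3},\qquad\beta=\frac\theta\Gamma,\qquad B=96M^2\chi^3,\qquad h_k=\theta u_k.$$
If $\eta(\rho_k)\le\beta$, Lemma 3.2 gives
$$\delta_k\le\|H\|\le h_k\le\frac3{40\chi^2},\qquad h_{k+1}\le\theta(h_k+\Delta_k/l).\tag{3.9}$$

**Lemma 3.8.** *Consider an admissible run of (2.4)–(2.5) with arbitrary matrices $X^k\succeq0$ and with $\eta(\rho_k)\le\beta$. Suppose there are $\xi_k\ge0$ such that, for $1\le k\le K$ and all $Z^*\in\mathcal Z$ with $\|Z^*\|\le3M$,*
$$\varepsilon_k^2\le Bh_k^2,\qquad\langle Z^*_+-X^k,N^k\rangle\le Bh_k^2+\xi_k.\tag{3.10}$$
*Then the following hold.*

*(a) $\sum_{k=1}^KR_k^2\le25M^2+8\sum_{k=1}^K\xi_k$.*

*(b) If $K=\infty$ and $\sum\xi_k<\infty$, then $Z^k$ converges to a point of $\mathcal Z$.*

*(c) If $\xi_k=0$ and $\operatorname{dist}(Z^k,\mathcal Z)\le\alpha R_k$ for all $k$, then*
$$\operatorname{dist}(Z^k,\mathcal Z)^2\le7M^2\Big(1-\frac1{4(\alpha^2+1)}\Big)^{k-1}.$$

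*Proof.* Put $\mathcal E_k=\|Z^k-Z^*\|^2+4Bh_k^2$ and $D_k=\frac12\Delta_k^2+Bh_k^2$. Since $8\theta^2\le1$ and $16B\theta^2\le l^2$, inequality (3.9) gives $4Bh_{k+1}^2\le D_k$. Combining this with (3.2) and (3.10), we get
$$\mathcal E_{k+1}\le\mathcal E_k-D_k+2\xi_k.\tag{3.11}$$
Also $R_k^2\le2\Delta_k^2+2\varepsilon_k^2\le4D_k$. If $\|Z^*\|\le M$, then $\mathcal E_1\le6.2M^2$. Summing (3.11) proves (a).

In (b), we have $D_k\to0$, so $R_k\to0$ and $h_k\to0$. A cluster point of $Z^k$ is therefore a fixed point of norm at most $M$. For this choice of $Z^*$, the sequence $\mathcal E_k$ converges by (3.11) and tends to zero along a subsequence. Hence $Z^k\to Z^*$.

For (c), apply (3.11) with the fixed point nearest to $Z^k$, whose norm is at most $3M$. It remains to note that $\operatorname{dist}(Z^k,\mathcal Z)^2+4Bh_k^2\le4(\alpha^2+1)D_k$. ∎

The next theorem shows that, beyond a fixed filter strength, only the value at zero matters.

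**Theorem 3.9.** *Consider an admissible run of PFAM without guard vectors, with $\eta(\rho_k)\le\beta$ and $M\eta_1(\rho_k)\le\beta$ for all $k$. Then*
$$\sum_{k=1}^KR_k^2\le25M^2\Big(1+\beta^{-2}\sum_{k=1}^K\eta_0(\rho_k)^2\Big).$$
*If the run is infinite and $\sum\eta_0(\rho_k)^2<\infty$, then $Z^k$ converges to a fixed point. If $\rho_k(0)=0$ for all $k$, the linear rate of Lemma 3.8(c) holds under the error bound stated there.*

*Proof.* We verify (3.10), omitting the index $k$. Its first inequality follows from (3.4) and (3.9).

Since there are no guard vectors, (3.3) is an equality of subspaces. With $J=(I+H^TH)^{-1}$, we obtain
$$SZS=(V+H)\,\Xi\,(V+H)^T,\qquad\Xi=J(\Lambda+H^TZH)J.$$
Here $\Xi\succ0$, because $Mh^2<l$. Thus $X=SZS$ and $\langle X,N\rangle=0$. From $\|J-I\|\le h^2$ we get $\|\Xi-\Lambda\|\le3Mh^2$. As $\|V+H\|_2^2\le2$,
$$N=Z_--H\Lambda V^T-V\Lambda H^T+E,\qquad\|E\|\le7Mh^2.$$

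Now split $\rho(t)=\rho(0)+t\tilde\rho(t)$ in (3.3). This gives $H\Lambda=G_0+Z_-G$, where
$$G_0=\rho(0)F\rho(\Lambda)^{-1}\Lambda,\qquad G=\tilde\rho(Z)F\rho(\Lambda)^{-1}\Lambda.$$
Since $\|F\|\le h/\beta$, we have $\|G_0\|\le M\eta_0h/\beta$ and $\|G\|\le h$. Completing the square,
$$N=(I-GV^T)^TZ_-(I-GV^T)-VG^TZ_-GV^T-G_0V^T-VG_0^T+E.$$
The first term is negative semidefinite. The remaining terms have total norm at most
$$8Mh^2+2M\eta_0h/\beta\le M(9h^2+\eta_0^2/\beta^2).$$
Taking the inner product with $Z^*_+$ proves (3.10) with $\xi_k=3M^2\eta_0(\rho_k)^2/\beta^2$. Lemma 3.8 completes the proof. ∎

In particular, take $\rho(t)=t\,T_d(1+t)$ with $T_d(1+l)\ge\max\{2,M\}/(l\beta)$. Every infinite admissible run without guard vectors then converges, and $\min_{1\le k\le K}R_k\le5M/\sqrt K$ for all $K$. This degree depends neither on $k$ nor on an error-bound constant.

Call a filter *strong* if
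$$\underline\rho=|\rho(l)|,\qquad\rho(3l)/\rho(l)\ge15,\qquad\max\{\eta(\rho),M\eta_1(\rho)\}\le\min\{\beta,\sigma_*\}.$$
Both $T_d(1+t)$ and $t\,T_d(1+t)$ are strong for all large $d$.

**Corollary 3.10.** *Let $\rho$ be strong and $K\ge1$. Over all SDPs and all admissible PFAM runs of length $K$ with $\rho_k\equiv\rho$ and no guard vectors,*
$$\sup\ \min_{1\le k\le K}R_k=\Theta\Big(\frac1{\sqrt K}+\Big|\frac{\rho(0)}{\rho(l)}\Big|\Big),$$
*where the constants depend only on $(l,M,\gamma)$.*

*Proof.* Theorem 3.9 gives the upper bound. When $\rho(0)\ne0$, Theorem 3.5 gives the second term of the lower bound.

For the first term, we embed the standard example of two lines [1]. Let $a=\min\{l,1\}$, and choose $\psi\in(0,\pi/2)$ with $\sin^2\psi=1/(K+1)$. Take the single constraint matrix $\operatorname{Diag}(\sin\psi,\cos\psi)$, with $b=2l\sin\psi$ and $C=\operatorname{Diag}(0,a)$. By (3.1),
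$$Z^k=\operatorname{Diag}(2l+\operatorname{Re}x_k,\ -a+\operatorname{Im}x_k),\qquad x_k=a\exp(-ik\psi)\cos^k\psi,$$
is an admissible run with $U^k=(1,0)^T$ and exact projections. For $k\le K$, it has
$$R_k=a\sin\psi\cos^k\psi\ge \frac{a}{\sqrt{3(K+1)}}.\qquad∎$$

## 4. Implementation Details

### 4.1. Choice of the Subspace Dimension

Implementations usually take $p>r_k$. This does not by itself remove the orbit of Theorem 3.5. For small $\epsilon>0$, append a block $-\epsilon I$ to $Z^k$, a block $\epsilon I$ to $C$, and zero blocks to the constraint matrices. Guard vectors spanning the new coordinates remain there, and the residual is unchanged.

### 4.2. Choice of the Extraction

The proof of Theorem 3.9 uses $p=r_k$. To allow guard vectors, we modify the extraction and keep the filter. Let $Y$ contain the orthonormal Ritz vectors of $Z^k$ in $\operatorname{Range}(U^k)$ that have positive Ritz values. With $\Theta=Y^TZ^kY$, step (2.3) returns $Y\Theta Y^T$. We replace it by the Nyström approximation
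$$X^k=(Z^kY)\,\Theta^{-1}(Z^kY)^T.\tag{4.1}$$
No further product with $Z^k$ is needed, because $Z^kU^k$ is already formed in the Rayleigh–Ritz step.

**Theorem 4.1.** *Consider an admissible run of (4.1), (2.4) and (2.5), with any number of guard vectors and $\eta(\rho_k)\le\beta$. Then $\sum_{k=1}^KR_k^2\le25M^2$, and an infinite run converges to a fixed point. The linear rate of Lemma 3.8(c) holds under the error bound stated there. For the Chebyshev filter, it suffices to take a constant degree*
$$d\ge\omega^{-1}\log(80\,\Gamma\chi^3).$$

*Proof.* We verify (3.10) with $\xi_k=0$, again omitting $k$. Let $\tilde X=Y\Theta Y^T$. By (3.4) and (3.9), $\|\tilde X-Z_+\|\le2Mh\le l/4$. Weyl's inequality shows that $\tilde X$ has at least $r$ eigenvalues of size at least $3l/4$. Since $Z$ is positive definite on $\operatorname{Range}(Y)$, the matrix $Y$ has at most $r$ columns. Thus it has exactly $r$, and $\Theta\succeq\frac34lI$.

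We claim that $N=Z-X\preceq0$. Given $x$, put $x'=x-Y\Theta^{-1}Y^TZx$. Then $Y^TZx'=0$ and $x'^TZx'=x^TNx$. If this number were positive, $Z$ would be positive definite on a subspace of dimension $r+1$, which is impossible.

The eigenvector residual $E=ZY-Y\Theta$ satisfies
$$E=(Z_+-\tilde X)Y+Z_-(\tilde X-Z_+)Y\Theta^{-1}.$$
Hence $\|E\|\le5M\chi h\le l/2$. Expanding (4.1) gives
$$N=(I-YY^T)Z(I-YY^T)-E\Theta^{-1}E^T.$$
Therefore $NY=0$ and $\|N\|_2\le2M$, and
$$-\langle X,N\rangle=-\operatorname{tr}(\Theta^{-1}E^TNE)\le\frac{8M}{3l}\,(5M\chi h)^2\le Bh^2.$$
As $\langle Z^*_+,N\rangle\le0$, this proves the second inequality in (3.10). The first follows from
$$\|X-Z_+\|^2=-\langle X-Z_+,N-Z_-\rangle\le-\langle X,N\rangle.$$
Lemma 3.8 now applies. The degree bound follows from (2.1). ∎

## 5. Conclusion

Under Assumption 1, the logarithmic degree condition for PFAM cannot be removed from a uniform convergence guarantee, and its optimal coefficient is $1/(2\operatorname{arccosh}(1+l))$. The lower bound comes from an exact rotating orbit of a small, regular SDP. The orbit is sustained by the error that the filter leaves in the null space of the iterate.

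Without guard vectors, a root of the filter at zero removes this error, and Nyström extraction makes it harmless for any number of guard vectors. In both cases, a sufficiently large constant degree gives convergence and an $O(1/\sqrt K)$ best residual. It remains open whether these variants have the same rate for the last iterate, and whether a single SDP can defeat every constant Chebyshev degree in the original method.
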